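# Finite termination of the block active set algorithm is $\Pi^1_1$-complete for strictly convex quadratic programs with box constraints

Claude

*Autonomous unpublished manuscript*

Fernandes, Fischer, Júdice, Requejo and Soares proved that their block active set algorithm (BAS) terminates finitely near a stationary point which satisfies a second-order condition and strict complementarity. We examine how far strict complementarity can be relaxed, in exact arithmetic. Finite termination persists with one degenerate bound, provided the Hessian is positive definite on the free and degenerate variables. It can fail with two. For any constant rational parameters of the algorithm, deciding whether BAS terminates from every real starting point of a strictly convex program is $\Pi^1_1$-complete. This holds in a fixed dimension and for condition numbers arbitrarily close to one. Hence no condition expressible in first-order arithmetic characterizes finite termination. If only rational starting points are admitted, the problem is $\Pi^0_2$-complete. We also construct a program with one negative eigenvalue on which the limit of the iterates cannot be computed from the starting point.

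**Keywords:** quadratic programming, box constraints, active set methods, degeneracy, finite termination, undecidability

## 1. Introduction

Our subject is the quadratic program

$$f(x):=q^Tx+\tfrac12x^TMx\to\min\quad\text{subject to }x\in K, \tag{1}$$

where $M$ is symmetric, $I:=\{1,\dots,n\}$, and $K:=\{x\in\mathbb R^n\mid l_i\le x_i\le u_i,\ i\in I\}$ has finite bounds $l_i<u_i$. The block active set algorithm (BAS) of Fernandes et al. [10] adapts the active set Newton method of [9] to this problem. It guesses the active bounds, solves a strictly convex subproblem in other variables, and takes a unit step or performs an exact line search.

Two convergence results are given in [10]. All accumulation points are stationary. Moreover, the algorithm stops after finitely many iterations once it comes close to a stationary point satisfying a second-order condition and strict complementarity.

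The same two hypotheses occur in the analysis of the projected Newton method [3]. However, active constraints can be identified without strict complementarity [6, 8], and some methods terminate finitely without it [7, 11]. One may therefore look for a weaker hypothesis for BAS, ideally one that is also necessary. We show that one degenerate bound can be allowed, that two cannot, and that no verifiable condition is both necessary and sufficient.

Call a program *terminating* if BAS stops after finitely many iterations from every $x^0\in K$. On a strictly convex program every run approaches the minimizer, so this property is exactly the conclusion of the finite termination theorem in [10]. Our main result is that, for constant rational parameters, the set of terminating strictly convex programs with rational data is $\Pi^1_1$-complete. It therefore lies outside the whole arithmetical hierarchy. An oracle for the halting problem does not decide it, and every sound system of finite checkable certificates misses a terminating program.

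The hard programs have a fixed number of variables. If the guessing constant for the lower bounds is at most $1/2$, their Hessians can be taken arbitrarily close to the identity. The value used in [10] is $10^{-10}$.

The closest earlier results concern piecewise affine dynamical systems. Blondel et al. [4, 5] showed that it is undecidable whether all trajectories of such a system reach the origin, and Ben-Amram [2] proved $\Pi^0_2$-completeness over the integers. Stability is undecidable for linear systems controlled by neural networks [13] and for linear model predictive control [14], where a quadratic program is solved at each step. In these works the dynamics is part of the input. Here the iteration is a prescribed descent method, and only one symmetric matrix is at our disposal. The main task is to make this method simulate an arbitrary program while controlling its behaviour from *every* starting point. The passage from the simulation to $\Pi^1_1$-hardness follows a known idea from the theory of programs with unbounded nondeterminism [1, 12].

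Section 2 recalls the algorithm. Section 3 treats one and two degenerate bounds. The simulation is constructed in section 4, and the completeness results are proved in section 5. In section 6 we add one concave variable and show that the limit of the iterates can be uncomputable. All results concern exact arithmetic and the exact stopping test.

We write $x_J$ and $M_{JJ'}$ for subvectors and submatrices, $e$ for a vector of ones, $\mathrm{Id}$ for an identity matrix and $v_+$ for the componentwise positive part of $v$. The euclidean norm and its matrix norm are denoted by $\|\cdot\|$, and $\mathbb N=\{0,1,\dots\}$.

## 2. The algorithm

The active bounds are guessed by

$$L(x):=\{i\mid x_i\le l_i+a_i(x)\nabla_if(x)\},\qquad U(x):=\{i\mid x_i\ge u_i+b_i(x)\nabla_if(x)\},$$

and $F(x):=I\setminus(L(x)\cup U(x))$. The functions $a_i,b_i$ are continuous and nonnegative on $K$, with $a_i(x)>0$ if $x_i=l_i$ and $b_i(x)>0$ if $x_i=u_i$. The other parameters are $\Delta_0\ge0$, $\beta\in(0,1)$ and $\delta>0$. Starting from $x^0\in K$ and $\Delta=\Delta_0$, iteration $k$ is as follows.

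**Algorithm BAS** [10]

*Step 1.* Put $d^k_i=l_i-x^k_i$ on $L(x^k)$ and $d_i^k=u_i-x_i^k$ on $U(x^k)$. Choose $F=F^k\subseteq F(x^k)$ as large as possible with $M_{FF}$ positive definite, and let $d^k_F$ solve

$$\nabla_Ff(x^k)^Td_F+\tfrac12d_F^TM_{FF}d_F\to\min\quad\text{subject to }l_F\le x^k_F+d_F\le u_F. \tag{2}$$

For each remaining index, $d_i^k$ is $l_i-x^k_i$ if $\nabla_if(x^k)>\delta$, is $u_i-x_i^k$ if $\nabla_if(x^k)<-\delta$, and otherwise is the projection of $-\nabla_if(x^k)$ onto $[l_i-x_i^k,u_i-x_i^k]$. Stop if $d^k=0$.

*Step 2.* If $\|d^k\|<\Delta$ and $f(x^k+d^k)<f(x^k)$, put $\theta_k=1$ and replace $\Delta$ by $\beta\Delta$. Otherwise let $\theta_k$ minimize $f(x^k+\theta d^k)$ over $[0,1]$.

*Step 3.* Put $x^{k+1}=x^k+\theta_kd^k$.

We use two properties established in [10, section 3].

- **(P1)** $d^k=0$ if and only if $x^k$ is stationary. Otherwise $\nabla f(x^k)^Td^k<0$, so $\theta_k>0$ and $f$ decreases.
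- **(P2)** Every accumulation point of an infinite run is stationary.

Let $p^k:=x^k+d^k$ and $t_k:=1-\theta_k$, so that $x^{k+1}=t_kx^k+(1-t_k)p^k$. Whichever rule is applied in step 2,

$$t_k=0\qquad\text{or}\qquad t_k=\frac{\nabla f(p^k)^Td^k}{(d^k)^TMd^k}\ \text{ with positive numerator and denominator.} \tag{3}$$

In particular, $t_k=0$ whenever $\nabla f(p^k)^Td^k\le0$.

Finally, let $w^k$ agree with $x^k$ on $L(x^k)$ and vanish elsewhere. The trial point $p^k$ has the variables in $L(x^k)$ at their bounds, but subproblem (2) still sees their old values $w^k$. This is how information will pass from one iteration to the next.

## 3. Local analysis

Let $\bar x$ be a stationary point and $\bar F:=\{i\mid l_i<\bar x_i<u_i\}$. We split the other indices into the set $\bar B$ on which $\nabla_if(\bar x)\ne0$ and the set $\bar D$ of *degenerate* indices, on which $\nabla_if(\bar x)=0$. Strict complementarity means $\bar D=\emptyset$.

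**Theorem 1.** Suppose that $|\bar D|\le1$ and that $M_{GG}$ is positive definite for $G:=\bar F\cup\bar D$. Then every run of BAS with an iterate sufficiently close to $\bar x$ stops at $\bar x$ after finitely many iterations.

*Proof.* The case $\bar D=\emptyset$ is [10, theorem 2], so let $\bar D=\{j\}$. After translating and reflecting variables, we may assume that $\bar x=0$ and that all active bounds are lower bounds. Then $q_{\bar B}>0$ and $q_G=0$.

For $x^k$ near zero we have $U(x^k)=\emptyset$ and $\bar B\subseteq L(x^k)\subseteq\bar B\cup\{j\}$. Hence $F^k=F(x^k)\subseteq G$. The point $p^k$ minimizes $\frac12p^TMp+p^TMw^k$ over the vectors of $K$ that vanish on $L(x^k)$. Comparison with $p=0$ gives $\|p^k\|=O(\|w^k\|)$, and therefore

$$\nabla f(p^k)^Td^k=-q_{\bar B}^Tx^k_{\bar B}+O(\|w^k\|\,\|x^k\|). \tag{4}$$

If $w^k=0$, then $p^k=0$ and $t_k=0$, so the algorithm stops at $x^{k+1}=0$.

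The origin is a strict local minimizer by the second-order sufficient condition. It is also an isolated stationary point. Indeed, a nearby stationary point has $x_{\bar B}=0$, and $f$ is strictly convex on that face.

We have $\|x^{k+1}\|\le c\|x^k\|$ near zero for some $c>1$. For small $r>0$, the function $f$ has a positive lower bound $\gamma$ on the feasible points with $r\le\|x\|\le cr$. By (P1), the inequalities $\|x^k\|<r$ and $f(x^k)<\gamma$ then pass from one iterate to the next. Thus a run that comes close enough to zero either stops there or, by (P2), converges to zero. Suppose it is infinite.

If $j\in F(x^k)$ for a large $k$, then $w^k$ is supported on $\bar B$ and (4) is nonpositive. Hence $t_k=0$, and $x_{\bar B}$ vanishes from then on. Any later iteration with $j\in F(x^k)$ would have $w^k=0$. Consequently $L(x^k)=\bar B\cup\{j\}$ for all $k$ from some $k_0$ on. For these $k$,

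$$w^{k+1}=t_kw^k\ne0 .$$

All these vectors are positive multiples of $w^{k_0}$. If $x^{k_0}_{\bar B}\ne0$, then (4) is eventually negative and $t_k=0$, which is impossible. So $x^k_{\bar B}=0$ and $x^{k+1}_j=t_kx^k_j>0$ for $k\ge k_0$.

For large $k$ the bounds in (2) are inactive, and $p^k_{\bar F}=-x^k_jM_{\bar F\bar F}^{-1}M_{\bar Fj}$. If $\bar F$ is empty or $M_{\bar Fj}=0$, then $p^k=0$ and $t_k=0$, again a contradiction. Otherwise $\mu:=M_{j\bar F}M_{\bar F\bar F}^{-1}M_{\bar Fj}>0$ and $\nabla_jf(p^k)=-\mu x_j^k$. It follows that

$$\frac{\nabla_jf(x^{k+1})}{x^{k+1}_j}=\frac{\nabla_jf(x^k)}{x^k_j}-\mu\Big(\frac1{t_k}-1\Big).$$

Since $x^k_j\to0$, we have $\sum(1/t_k-1)\ge\sum\log(1/t_k)=\infty$. Thus $\nabla_jf(x^k)$ becomes negative, contrary to $j\in L(x^k)$. □

From now on $a_i\equiv a>0$ and $b_i\equiv b>0$ are constants, as in the implementation of [10]. The next example shows that theorem 1 is false for $|\bar D|=2$, whatever the values of the parameters.

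**Example.** Let $K=[0,1]^2$ and $f(x)=\frac3{4a}\big(x_1^2+x_2^2-\frac15x_1x_2\big)$. Suppose that $x^k=\lambda(1,s)$, where $0\le s<3/10$ and $\lambda>0$ is small. Then $U(x^k)=\emptyset$, $L(x^k)=\{1\}$ and $p^k=(0,\lambda/10)$. By (3), either $t_k=0$ or

$$t_k=\frac{(1/5-s)/10}{99/100+(1/5-s)^2}\le\frac2{99}.$$

Hence $x^{k+1}_1\le\frac2{99}\lambda$ and $\frac{97}{990}\lambda\le x_2^{k+1}\le\frac3{10}\lambda$. Since $20/97<3/10$, the new iterate has the same form with the coordinates exchanged. The run is infinite and converges only linearly.

## 4. Strictly convex programs

In the rest of the paper, the parameters $a,b,\Delta_0,\beta,\delta$ and a number $\varepsilon\in(0,1)$ are fixed and rational. We first assume $a\le1/2$.

Let $K=[0,1]^{5m}$. We divide $I$ into blocks $Y_1,H_1,Y_2,H_2,Z$ of size $m$, denote the corresponding parts of $x$ by $y_1,h_1,y_2,h_2,z$, and put $S:=I\setminus Z$. For $j\in\{1,2\}$ let $j':=3-j$.

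The vectors $y_1$ and $y_2$ will carry the data in turn. The vector $h_j$ makes the algorithm guess that $y_j$ is active, and it allows different maps in the two directions although $M$ is symmetric. The vector $z$ enforces unit steps and brings an arbitrary starting point into this regime.

For a vector $v$ of any length put $\langle v\rangle:=\frac1m\sum_i|v_i|$. For a small rational $\tau>0$, define

$$\sigma:=\tau^2,\qquad J:=\frac1m ee^T\in\mathbb R^{m\times m},\qquad E:=J+\frac\tau m(\mathrm{Id}-J).$$

The matrix $E$ is symmetric and nonsingular, $Ee=e$, and its entries lie between $(1-\tau)/m$ and $(1+\tau)/m$. Let $P_j$ and $C_j$, $j=1,2$, be $m\times m$ matrices such that

$$C_j^TE=2J-aP_j,\qquad\text{all entries of }C_j\text{ lie in }\Big[\frac5{4m},\frac9{4m}\Big]. \tag{5}$$

The objective function is $f(x):=\varphi(x_S)+\frac12\|r(x)\|^2$, where

$$\varphi(x_S):=\sum_{j=1}^2\Big(\tfrac12\|y_j\|^2+\tfrac12\|h_j+\sigma C_jy_j\|^2-\sigma h_j^TEy_{j'}\Big)-2\sigma^2y_1^TJy_2,$$

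$$r(x):=z-\sigma J(y_1+y_2)-\tau J(h_1+h_2).$$

Write $\nabla\varphi(x_S)=x_S+(Nx)_S$, where the rows and columns of $N$ in $Z$ vanish. Then

$$\begin{aligned}(Nx)_{H_j}&=\sigma C_jy_j-\sigma Ey_{j'},\\ (Nx)_{Y_j}&=\sigma C_j^T(h_j+\sigma C_jy_j)-\sigma Eh_{j'}-2\sigma^2Jy_{j'}.\end{aligned} \tag{6}$$

With $\rho(x):=e^Tr(x)/m$, the gradient of $f$ is

$$\begin{aligned}\nabla_{H_j}f(x)&=h_j+(Nx)_{H_j}-\tau\rho(x)e,\\ \nabla_{Y_j}f(x)&=y_j+(Nx)_{Y_j}-\sigma\rho(x)e,\\ \nabla_Zf(x)&=r(x).\end{aligned} \tag{7}$$

In this section the constants in $O(\cdot)$ are absolute, and estimates for vectors hold componentwise. We fix $\tau$ so small that the finitely many inequalities below are valid. Its value depends only on $b$ and $\varepsilon$.

The entries of $N$ are $O(\sigma/m)$, and those of $M-\mathrm{Id}$ are $O(\tau/m)$. Hence $\|M-\mathrm{Id}\|\le\min\{\varepsilon,1/2\}$. The origin is the only stationary point, and $F^k=F(x^k)$ always.

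Moreover, $U(x)=\emptyset$ on $K$. Indeed, $i\in U(x)$ requires $\nabla_if(x)\le0$. Since $\nabla_if(x)=x_i+O(\tau)$, this gives both $x_i=O(\tau)$ and $x_i\ge1-O(b\tau)$. As $a<1$, we also have

$$\nabla_if(x)<x_i\ \Longrightarrow\ i\in F(x). \tag{8}$$

We now study one iteration from a point $x\ne0$. We omit the iteration index and denote the next iterate by $x^+$. A point $x\in K$ is called *balanced* if

$$\rho(x)>0\qquad\text{and}\qquad\langle x_S\rangle\le\tfrac32\rho(x).$$

**Lemma 1.** For every $x\in K\setminus\{0\}$ we have $w_Z=0$. If $w=0$, then $x^+=0$. Otherwise $x^+$ is balanced.

*Proof.* If $x_S=0$, then $\nabla_Zf(x)=z$, and so $w=0$. If $x_S\ne0$, then $r(x)<z$, and (8) gives $Z\subseteq F(x)$. In both cases $w_Z=0$.

By (2), the point $w+p$ minimizes $f$ among the points of $K$ that agree with $x$ on $L(x)$. If $w=0$, then $p=0$, and (3) gives $x^+=0$.

Let $w\ne0$. Then $Z\subseteq F(x)$, and for any values of the other variables some feasible $z$ makes $r$ vanish. Hence $r(w+p)=0$, that is,

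$$r(p)=\pi e,\qquad \pi:=\sigma\langle w_{Y_1\cup Y_2}\rangle+\tau\langle w_{H_1\cup H_2}\rangle,\qquad\sigma\langle w\rangle\le\pi\le\tau\langle w\rangle. \tag{9}$$

The remaining free variables minimize $\varphi$. As $N(w+p)=O(\sigma)$, their upper bounds are inactive, and the optimality conditions read

$$p_i=\big(-(N(w+p))_i\big)_+,\qquad i\in S\cap F(x). \tag{10}$$

Summation gives $\langle p_S\rangle=O(\sigma)(\langle w\rangle+\langle p_S\rangle)$. Together with (9) and (10), this yields

$$p_S=O(\sigma)\langle w\rangle,\qquad Np=O(\sigma^2)\langle w\rangle,\qquad p=O(\pi). \tag{11}$$

Discarding the nonpositive terms in (10), we get more precisely

$$p_{H_j}\le\sigma Ew_{Y_{j'}}+O(\sigma^2)\langle w\rangle,\qquad p_{Y_j}\le\sigma Ew_{H_{j'}}+O(\sigma^2)\langle w\rangle.$$

Since $\langle Ev\rangle=\langle v\rangle$ for $v\ge0$, it follows that $\langle p_S\rangle\le(1+O(\sigma))\pi$.

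It remains to estimate $t$. Using $p^Tx\ge0$ and $\pi\le\tau\langle x\rangle$, we obtain

$$p^TMd\le p^TMp-p^T(M-\mathrm{Id})x=O(m\tau\pi\langle x\rangle).$$

Furthermore $\langle d\rangle\ge\langle x\rangle-\langle p\rangle\ge\langle x\rangle/2$, so

$$d^TMd\ge\tfrac12\|d\|^2\ge\tfrac m{10}\langle d\rangle^2\ge\tfrac m{40}\langle x\rangle^2 .$$

By (3), $t\langle x\rangle=O(\tau\pi)$ and $t=O(\tau^2)$. As $|\rho(x)|\le\langle x\rangle$, the point $x^+=tx+(1-t)p$ satisfies

$$\rho(x^+)=(1+O(\tau))\pi,\qquad\langle x^+_S\rangle\le(1+O(\tau))\pi.$$

Hence it is balanced. □

At balanced points the iteration can be described exactly. For $v\in\mathbb R^m_+$ and $j=1,2$, define

$$T_j(v)_i:=\begin{cases}(P_jv)_i&\text{if }0<(P_jv)_i\le\langle v\rangle,\\0&\text{otherwise.}\end{cases}$$

**Lemma 2.** Let $x$ be balanced. Then $w$ is supported in one block $Y_j$. If $v:=w_{Y_j}\ne0$, then

$$x^+_{Y_j}=0,\qquad x^+_{Y_{j'}}=a\sigma^2(P_{j'}v)_+ .$$

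The vector $w^+$ belonging to $x^+$ then equals $a\sigma^2T_{j'}(v)$ on $Y_{j'}$ and vanishes elsewhere.

*Proof.* Put $\rho=\rho(x)$. By (7), $\nabla_{H_j}f(x)-h_j=(-\tau+O(\sigma))\rho<0$. Thus $H_1\cup H_2\subseteq F(x)$ by (8). From (5)–(7) we also obtain

$$\nabla_{Y_j}f(x)-y_j\le\sigma\Big[\tfrac94\langle h_j\rangle-(1-\tau)\langle h_{j'}\rangle-\rho+O(\sigma)\rho\Big]e .$$

The sum of the two brackets, for $j=1,2$, is at most $\big(\frac54\cdot\frac32-2+O(\tau)\big)\rho<0$. Hence one of the blocks $Y_1,Y_2$ lies in $F(x)$, which proves the first assertion. By symmetry, assume that $Y_2\subseteq F(x)$ and $v=w_{Y_1}\ne0$. Then $\pi=\sigma\langle v\rangle$.

By (9) and (11),

$$p^TMx=r(p)^Tr(x)+p_S^Tx_S+p^TNx\ge(1-O(\sigma))m\pi\rho,$$

whereas $p^TMp=O(m\pi^2)=O(\sigma)m\pi\rho$. Therefore $p^TMd<0$, and (3) gives $x^+=p$.

We next solve (10) block by block. Before the positive part is taken, its right-hand side on $H_1$ is $-\sigma C_1v+O(\sigma^2)\langle v\rangle<0$. So $p_{H_1}=0$. On $H_2$ we get

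$$p_{H_2}=\sigma Ev+O(\sigma^2)\langle v\rangle>0.$$

On $Y_1$ the expression is

$$-\sigma^2C_1^TC_1(v+p_{Y_1})+\sigma Ep_{H_2}+2\sigma^2Jp_{Y_2}\le\Big(-\frac{25}{16}+1+O(\tau)\Big)\sigma^2\langle v\rangle e<0.$$

Since $p$ also vanishes on $L(x)$, we have $p_{Y_1}=0$. Equation (10) on $H_2$ now becomes the identity $p_{H_2}+\sigma C_2p_{Y_2}=\sigma Ev$. Substituting it into (10) on $Y_2$ and using (5), we find

$$p_{Y_2}=\big(-\sigma^2C_2^TEv+2\sigma^2Jv\big)_+=a\sigma^2(P_2v)_+ .$$

Finally, (7) and $\rho(p)=\sigma\langle v\rangle$ give

$$\nabla_{Y_2}f(p)=p_{Y_2}+\sigma^2C_2^TEv-\sigma^2\langle v\rangle e=p_{Y_2}-a\sigma^2P_2v+\sigma^2\langle v\rangle e.$$

Thus a positive component of $p_{Y_2}$ has derivative exactly $\sigma^2\langle v\rangle$. Its index belongs to $L(p)$ if and only if $(P_2v)_i\le\langle v\rangle$. This shows $w^+_{Y_2}=a\sigma^2T_2(v)$. The other blocks of $w^+$ vanish because $p$ is balanced and $p_{Y_1}=0$. □

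The jump in $T_j$ comes from the guessing rule, and it provides an exact sign test. We call $\Psi:\mathbb R_+^{\ell}\to\mathbb R_+^{\ell'}$ a *gated map* if there are rational matrices $A,B$ with

$$\Psi(\xi)_i=\begin{cases}((A\xi)_i)_+&\text{if }(B\xi)_i\le0,\\0&\text{otherwise.}\end{cases}$$

We refer to $(B\xi)_i$ as the gate of component $i$. If $\ell'=\ell$, a vector $\xi$ is *immortal* if $\Psi^k(\xi)\ne0$ for all $k$.

**Theorem 2.** Let $a>0$ be any rational constant. From a gated map $\Psi$ of $\mathbb R^\ell_+$ into itself, one can compute a rational program (1) with $n=15\ell$ and

$$q=0,\qquad K=[0,1]^n,\qquad\|\max\{1,2a\}M-\mathrm{Id}\|\le\varepsilon \tag{12}$$

which has the following properties.

1. If BAS has an infinite run, then $\Psi$ has an immortal vector. This vector can be taken rational if $x^0$ is rational.
2. For every $\xi\in\mathbb R_+^\ell$ there are starting points, arbitrarily close to zero, from which BAS runs forever if and only if $\xi$ is immortal. For rational $\xi$, such a point can be computed and is rational. Along the run, $x^{2k}_{Y_1}$ is a positive multiple of $(\Psi^k(\xi),0,0)$ and $x^{2k+1}_{Y_1}=0$. Here a finite run is continued by zeros.

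*Proof.* On a strictly convex program, multiplying $f$ by a positive constant has the same effect on BAS as multiplying $a$ and $b$ by it. If $a>1/2$, we may thus use the program for the parameters $1/2$ and $b/(2a)$ and divide its objective function by $2a$. So assume $a\le1/2$.

Let $m=3\ell$, and write $v\in\mathbb R^m$ as $(\xi,\xi',\xi'')$ with parts in $\mathbb R^\ell$. For $\eta>0$, define the linear maps

$$P_2v:=(\eta A\xi,\ g,\ \eta g),\quad\text{where } g:=\frac{e^Tv}{m}\,e+\eta B\xi,$$

$$P_1v:=\big(\eta(\eta\xi+\eta\xi'-\xi''),\ 0,\ 0\big).$$

Put $C_j^T:=(2J-aP_j)E^{-1}$. As $\eta\to0$, each row of $P_j$ tends to zero or to $e^T/m$. Since $e^TE^{-1}=e^T$, each entry of $C_j$ tends to $2/m$ or $(2-a)/m$. By repeated halving we can therefore compute a rational $\eta\le1/m$ for which (5) holds and all entries of $\eta A$ and $\eta B$ have modulus at most $1/(2m)$.

Let $0\ne v\ge0$. The components of $\eta A\xi$ and $\eta B\xi$ have modulus at most $\langle v\rangle/2$. Hence

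$$T_2(v)=(\eta(A\xi)_+,\ \tilde g,\ \eta g),$$

where $\tilde g_i=g_i$ if $(B\xi)_i\le0$ and $\tilde g_i=0$ otherwise. In the first case, component $i$ of $P_1T_2(v)$ is $\eta^3((A\xi)_i)_+$. In the second case it is negative, because $g_i>\langle v\rangle$. Since $\eta\le1/m$, the upper threshold in $T_1$ is never exceeded, so $T_1(\cdot)=(P_1\,\cdot)_+$. We conclude that

$$T_1(T_2(v))=\eta^3(\Psi(\xi),0,0). \tag{13}$$

Consider an infinite run. By lemma 1, all $w^k$ are nonzero and $x^k$ is balanced for $k\ge1$. By lemma 2, the supports of the $w^k$, $k\ge 1$, alternate between $Y_1$ and $Y_2$. Choose $k\ge1$ with support in $Y_1$, and let $\xi$ be the first part of $w^k_{Y_1}$. All maps in (13) are positively homogeneous, so $\xi$ is immortal. A rational starting point produces rational iterates, by (2) and (3). This proves statement 1.

For statement 2, take

$$h_1=z=e,\qquad y_2=h_2=0,\qquad y_1=\lambda(\xi,0,0),$$

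with a rational $\lambda>0$ such that $y_1\le\frac14a\sigma e$. This point is balanced. By (5) and (7), $\nabla_{Y_1}f\ge\frac14\sigma e$, so $Y_1\subseteq L(x^0)$ and $w^0_{Y_1}=y_1$. Both properties persist if the point is multiplied by a number in $(0,1]$. The claims follow from lemmas 1 and 2 and from (13). □

## 5. Complexity of finite termination

A set of integers is *arithmetical* if it can be defined by finitely many integer quantifiers in front of a decidable relation. It is $\Pi^0_2$ if the prefix $\forall\exists$ suffices. It is $\Pi^1_1$ if it can be defined by a universal quantifier over infinite sequences, followed by an arithmetical statement that may refer to the sequence. Completeness refers to computable many-one reductions. A $\Pi^1_1$-complete set is not arithmetical [16].

Let $W_0,W_1,\dots$ be a standard enumeration of the recursively enumerable subsets of $\mathbb N^2$. We use the following classical facts [15, 16].

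- The set WF of all $\nu$ for which there is no infinite sequence $c_0,c_1,\dots$ with $(c_i,c_{i+1})\in W_\nu$ for all $i$ is $\Pi^1_1$-complete.
- The set TOT of all $\nu$ with $(c,0)\in W_\nu$ for every $c\in\mathbb N$ is $\Pi^0_2$-complete.
- For some $\nu_0$, the set $\{c\mid(c,0)\in W_{\nu_0}\}$ is undecidable.
- There is a counter machine $\mathcal M$ which halts from the counter values $(\nu,c,c',0,\dots,0)$ if and only if $(c,c')\in W_\nu$.

By a *register machine* we mean a finite list of instructions acting on a vector $R$ of real registers. An instruction applies a rational affine map to $R$ and jumps, or branches according to whether a rational affine function of $R$ is nonpositive, or stops. A *configuration* is a pair $(i,R)$, where $i$ is the number of an instruction. Counter machines are special cases.

**Lemma 3.** From a register machine one can compute a gated map which has an immortal vector if and only if the machine runs forever from some configuration. The same holds with vectors and configurations restricted to be rational. The dimension of the map does not depend on the coefficients in the instructions.

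*Proof.* Represent $(i,R)$ by any vector $X=\lambda(1,i,R)$ with $\lambda>0$. Each assignment, and each outcome of a branch, applies on a cone described by finitely many conditions of the form $\alpha^TX\le0$ or $\alpha^TX>0$. These cones are disjoint. On each of them, one step of the machine is a linear map $X\mapsto\Lambda X$ that preserves $\lambda$. Let $\Phi$ equal these maps on their cones and zero elsewhere. An orbit of $\Phi$ avoids zero exactly when it represents an infinite computation.

We express $\Phi$ by three gated maps. The input of $\Psi_1$ is a pair $\xi=(\xi',\xi'')\ge0$, which stands for $X=\xi'-\xi''$. Its output consists of a copy of $\xi$ and one number for each condition. For a condition $\alpha^TX\le0$, the number is $(\alpha^TX)_+$. For a condition $\alpha^TX>0$, it is $e^T\xi$ with gate $\alpha^TX$. If $\xi\ne0$, each number vanishes exactly when its condition holds.

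For each cone, $\Psi_2$ outputs $((\Lambda X)_+,(-\Lambda X)_+)$, using as gate the sum of the numbers belonging to that cone. The map $\Psi_3$ adds these pairs. Thus

$$\Psi_3(\Psi_2(\Psi_1(\xi)))=\big(\Phi(X)_+,(-\Phi(X))_+\big).$$

Now put $\Psi(\xi_1,\xi_2,\xi_3):=(\Psi_3(\xi_3),\Psi_1(\xi_1),\Psi_2(\xi_2))$. This is a gated map whose three parts circulate without interacting. A vector is immortal exactly when one of its parts generates an orbit of $\Phi$ that avoids zero. In particular, the computation from $(i,R)$ is simulated by

$$\xi_1=(X_+,(-X)_+),\quad\xi_2=\xi_3=0,\qquad X=(1,i,R). \tag{14}$$

Rationality is preserved in both directions. □

The next two machines must behave correctly even when started at an arbitrary instruction with arbitrary real registers. Time limits take care of this.

**Lemma 4.** There are register machines $\mathcal A_\nu$ and $\mathcal B_\nu$, in which $\nu$ occurs only as a coefficient, with the following properties.

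1. $\mathcal A_\nu$ stops from every configuration if and only if $\nu\in\mathrm{WF}$.
2. $\mathcal B_\nu$ stops from every rational configuration if and only if $\nu\in\mathrm{TOT}$.

*Proof.* (1) The machine has registers $\omega,c,c',T$ and the counters of $\mathcal M$. For a register $y$, the routine read$(y)$ sets $y:=0$ and enters this loop:

> If $\omega\notin(0,1]$, stop. If $\omega\le1/2$, set $\omega:=2\omega$ and $y:=y+1$, and repeat. Otherwise set $\omega:=2\omega-1$ and return.

From any configuration, the routine stops or returns after finitely many steps. For any sequence $k_1,k_2,\dots$ in $\mathbb N$, the initial value

$$\omega=\sum_{i\ge1}2^{-(k_1+\dots+k_i+i)}$$

makes successive calls return $k_1,k_2,\dots$. The machine $\mathcal A_\nu$ is as follows.

> A1. Set $c:=c'$. Call read$(c')$ and read$(T)$. Set the counters to $(\nu,c,c',0,\dots,0)$.
>
> A2. Run $\mathcal M$, subtracting one from $T$ after each of its instructions. Stop if $T<0$. If $\mathcal M$ halts first, go to A1.

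Neither line can take infinitely many steps, wherever it is entered. An infinite computation therefore passes through both lines infinitely often. From the second complete pass on, $c$ and $c'$ belong to $\mathbb N$ and $(c,c')\in W_\nu$. The value $c'$ of one pass is the value $c$ of the next, so $\nu\notin\mathrm{WF}$.

Conversely, let $(c_{i-1},c_i)\in W_\nu$ for all $i\ge1$, and let $T_i\in\mathbb N$ exceed the running time of $\mathcal M$ on $(\nu,c_{i-1},c_i)$. Start at A1 with $c'=c_0$ and with $\omega$ encoding $c_1,T_1,c_2,T_2,\dots$. This computation is infinite.

(2) The machine $\mathcal B_\nu$ has registers $c,T,T'$, a flag, and the counters.

> B1. Set the counters to $(\nu,0,\dots,0)$. Increase the second counter by one as long as it is at most $c-1$. Set $T':=T'+1$ and $T:=T'$.
>
> B2. Run $\mathcal M$, subtracting one from $T$ after each of its instructions. Go to B1 if $T<0$. If $\mathcal M$ halts first, set the flag to one and stop.

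In an infinite computation, B1 is passed infinitely often and $T'\to\infty$. Hence $(\max\{0,\lfloor c\rfloor\},0)\notin W_\nu$. Conversely, start at B1 with $c\in\mathbb N$ and all other registers zero. Then the machine sets the flag and stops if $(c,0)\in W_\nu$, and runs forever otherwise. □

These lemmas lead to the main result.

**Theorem 3.** Fix constant rational parameters for BAS, and consider strictly convex programs (1) with rational data.

1. The set of programs on which BAS terminates from every starting point is $\Pi^1_1$-complete.
2. The set of programs on which BAS terminates from every rational starting point is $\Pi^0_2$-complete.
3. There is one program for which termination from a given rational starting point is undecidable. No computable function of the starting point bounds the lengths of its terminating runs.

The hardness statements and statement 3 hold for programs satisfying (12), in a dimension $n$ that is independent of the parameters and of $\varepsilon$.

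*Proof.* Apply lemma 3 and theorem 2 to $\mathcal A_\nu$ and $\mathcal B_\nu$. By lemma 4, this reduces WF and TOT to the first and the second set, respectively. The dimensions do not depend on $\nu$, and they can be made equal by adding zero components to a gated map.

For the upper bounds, note that BAS is deterministic on a strictly convex program. The assertion that it stops from $x^0$ within $k$ iterations is a first-order formula over the reals, computable from $k$ and the data. By quantifier elimination [17], we can compute an equivalent Boolean combination of rational polynomial inequalities in $x^0$. Its truth is decidable for rational $x^0$, and is arithmetical in the binary expansions of a real $x^0$. The prefix "for all $x^0\in K$ there is $k$" thus gives a $\Pi^0_2$ statement in the rational case and a $\Pi^1_1$ statement in the real case.

For statement 3, take the program belonging to $\mathcal B_{\nu_0}$. From $c\in\mathbb N$, the last paragraph of the proof of lemma 4, formula (14) and theorem 2 give a computable rational starting point $x(c)$. BAS terminates from $x(c)$ if and only if $(c,0)\in W_{\nu_0}$, which is undecidable. A computable bound on the lengths of the terminating runs would decide it. □

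By theorem 2, every nonterminating program in these reductions has infinite runs that start arbitrarily close to its minimizer. Asking only for local termination therefore does not remove the hardness.

**Corollary 1.** Among the rational programs (12) in the dimension of theorem 3, the following hold.

1. Every arithmetical condition that is sufficient for a program to be terminating fails for some terminating program. This applies, in particular, to every decidable or recursively enumerable condition.
2. There is a program on which BAS terminates from all rational starting points, but not from all real ones.

*Proof.* If either statement were false, the reduction from WF would give an arithmetical definition of WF. □

## 6. Indefinite programs

On the programs above, every run approaches the same point. With one concave variable, the outcome of the simulated computation decides which stationary point is found.

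**Theorem 4.** Fix constant rational parameters for BAS. There are a rational program (1) on a unit cube, whose Hessian has exactly one negative eigenvalue, and a computable sequence of rational starting points with the following properties.

From each of these points, BAS either converges to the origin, which is not a local minimizer, or reaches or converges to the global minimizer, whose last component is one. It is undecidable which case occurs. Consequently, no algorithm computes the limit from the starting point with an error less than $1/2$.

*Proof.* Let $f$ and $x(c)$ be as in the proof of statement 3 of theorem 3. Let $i\in Y_1$ be the index that carries the positive part of the flag in the vector $\xi_1$ of (14). By theorem 2, the run from $x(c)$ has $x^k_i>0$ for some $k$ if and only if $(c,0)\in W_{\nu_0}$.

Add a variable $\zeta\in[0,1]$, put

$$\hat f(x,\zeta):=f(x)-\zeta x_i-\tfrac12\zeta^2,$$

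and start from $(x(c),0)$. The Hessian has a negative diagonal entry and a positive definite principal submatrix of order one less. Hence it has exactly one negative eigenvalue.

As long as $x_i=\zeta=0$, the derivative $\nabla_\zeta\hat f=-x_i-\zeta$ vanishes. The new index then belongs to $L(x^k,0)$, so $\zeta$ stays at zero and the other variables follow the run for $f$. If $(c,0)\notin W_{\nu_0}$, this continues forever and the iterates converge to the origin. The origin is not a local minimizer, since $\hat f(0,\zeta)<0$ for $\zeta>0$.

If $(c,0)\in W_{\nu_0}$, then $x_i$ becomes positive and $\nabla_\zeta\hat f<0$. The new index is then not in $L(x^k,0)$. It is never in $F^k$, because its diagonal entry is negative. Each of the other applicable rules in step 1 increases $\zeta$. From then on, $\nabla_\zeta\hat f<0$ and $\zeta$ never decreases.

By (P1) and (P2), the last iterate, or any accumulation point, is therefore stationary with $\zeta>0$. Such a point has $\zeta=1$, and its other components form the unique minimizer of the strictly convex function $\hat f(\cdot,1)$. Since $\hat f$ is strictly decreasing in $\zeta$, this point is the global minimizer. □

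Thus the global convergence result of [10] admits no computable estimate of the number of iterations needed to come within distance $1/3$ of the limit, even for this one program.

These results say nothing against BAS when it is stopped at a positive tolerance on the projected gradient, and we have not tried to make the dimension in theorem 3 small. By theorem 1, every strictly convex program whose minimizer has at most one degenerate bound is terminating. The least number of degenerate bounds for which termination becomes undecidable remains open.
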